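\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{procedure}{Procedure}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\hb}{\hat\beta}

\begin{document}

\noindent{\sffamily\bfseries\Large Selection by a convex aggregate test costs one direction}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A group of parameters is often examined only after an aggregate test has rejected the global null hypothesis, and this can bias all the estimates at once. We show that, for a normal estimator with known covariance and any test with a convex acceptance region, the damage is confined to one direction, which can be computed from the data. Take any classical level $1-\alpha$ confidence region obtained by translating a fixed convex set. Enlarge it by one standard error, and slide it along a half-line determined by the gradient of the test statistic. The resulting tube has conditional coverage at least $1-2\alpha$ in every dimension, at every parameter value and for every selection threshold. The threshold need not be known. With a cone in place of the half-line, the level $1-\alpha$ is retained without any enlargement. It follows that replicating one data-chosen contrast gives, in any given norm, a conditional risk within a universal factor of the minimax risk when the entire vector is replicated. Without replication, the minimax risk in any fixed dimension diverges as the level of the aggregate test tends to zero.
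\end{abstract}

\section{Introduction}

In genetic association studies, evidence from the variants in a gene is pooled into one test, and the variants are studied individually if that test is significant. The same pattern arises with the voxels in a brain region, and with the coefficients of a regression that has passed an overall test. The estimates that reach the second stage are subject to the winner's curse. Since all of them contributed to the aggregate statistic, all of them are suspect.

Heller, Meir and Chatterjee (2019) developed conditional inference for this problem, for a normal estimator $\hb$ of $\beta\in\R^m$ and a quadratic or linear aggregate test. They found that for the Wald test, and for linear tests, the conditional maximum likelihood estimate can be computed by a search along one line. For other quadratic tests, such as SKAT (Wu et al., 2011), the selection probability depends on many parameters, and they used stochastic optimization in $m$ dimensions. This raises a basic question. In how many directions does an aggregate test spoil the estimate?

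The question is one of simultaneous inference. Olshen (1973) showed that Scheff\'e's region can undercover conditionally on a significant $F$-test. The polyhedral lemma (Lee et al., 2016; Fithian, Sun and Taylor, 2014) restores exact inference for one contrast at a time, and McGough, Witten and Kessler (2026) treat a prespecified block of coefficients after an $F$-test. These methods require the selection rule to be known, and the intervals can be very long (Kivaranovic and Leeb, 2021). The simultaneous intervals of Berk et al.\ (2013) require no such knowledge, but their guarantee is unconditional. See Neufeld, Perry and Witten (2026) for a review. An asymptotic relative of the phenomenon studied here appears in Green and Taylor (2025): selecting a high peak of a random field distorts its height, but sharpens the estimate of its location.

We prove that the answer is one direction, for every test with a convex acceptance region, when $\hb$ is normal with known covariance. This class contains every admissible test of the global null (Birnbaum, 1955). Apart from a shift in that direction, the error of $\hb$ is essentially no larger than in a study that underwent no selection. The result holds for every norm and every convex confidence region, with constants that depend on neither the dimension nor the stringency of the test.

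One consequence concerns replication. Two-stage corrections for the winner's curse use a fresh estimate of each effect that is to be reported (Cohen and Sackrowitz, 1989; Bowden and Dudbridge, 2009). After an aggregate test, a fresh estimate for one suitably chosen variant yields simultaneous conditional intervals for all the variants, with widths of the classical order.

Our main tool is a pair of inequalities for Gaussian measure. In form they resemble the inequality of van den Berg and Kesten (1985), with nonpositively correlated contrasts in the role of disjoint sets of coordinates. The enlargement is reminiscent of sprinkled decoupling inequalities (Muirhead, 2023). The proof combines the rotation argument of Maurey and Pisier (Pisier, 1986) with a decomposition of the rejection region into lines tangent to the acceptance region. The latter is in the spirit of needle decompositions (Klartag, 2017), but is constructed directly.

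The set-up is given in \S~\ref{sec-setup}. Confidence regions are treated in \S~\ref{sec-regions} and estimation in \S~\ref{sec-est}. Limitations are discussed in \S~\ref{sec-disc}, and the main proofs are in the appendices.

\section{The set-up and the inferential goals}\label{sec-setup}

Throughout, $\hb\sim N(\beta,\Sigma)$ with $\Sigma$ known and positive definite. The aggregate test has a nonempty closed convex acceptance region $C\ne\R^m$, and the selection event is
$$\cS=\{\hb\notin C\}.$$
We assume neither symmetry nor smoothness of $C$. For $x\notin C$, define the closed convex cone
$$\cN(x)=\{a:\ a'x\ge a'c\ \text{ for all } c\in C\}.$$
A nonzero element of $\cN(\hb)$ will be called a \emph{separating vector}. One always exists on $\cS$. If $S$ is a convex statistic with $S\le s$ on $C$ and $S(\hb)>s$, then every subgradient $a$ of $S$ at $\hb$ is separating, because $a'(c-\hb)\le S(c)-S(\hb)<0$. The \emph{direction of selection} associated with $a$ is $\Sigma a$.

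\begin{example}
For $S=\hb'K\hb$ with $K$ positive semidefinite, the direction is $\Sigma K\hb$. For the Wald test it is $\hb$, and for a linear test based on $a'\hb$ it is $\pm\Sigma a$. These last two are the directions of the line searches of Heller et al.\ (2019).
\end{example}

\begin{example}\label{ex-many}
Suppose that the group is selected when at least one of a family of convex statistics exceeds its threshold, as in minimum $p$-value tests and searches over subsets or weights. Then $C$ is an intersection of convex sets. The gradient of any one of the significant statistics is separating, and the other statistics need not be known.
\end{example}

Let $\xi\sim N(0,\Sigma)$ denote the error in a study without selection. A nonempty closed convex set $B$ with $\Pr(\xi\notin B)=\alpha$ defines the classical confidence region $\hb-B$. The Scheff\'e, Tukey, Bonferroni and maximum modulus regions are of this form. We write $h_B(\eta)=\sup_{y\in B}\eta'y$, $\bar\Phi=1-\Phi$, $z_p=\Phi^{-1}(p)$, and
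$$\cE=\{y:\ y'\Sigma^{-1}y\le1\}.$$
Replacing $B$ by $B+\cE$ moves the confidence limit for every contrast by one standard error.

Our first goal is to turn $\hb-B$ into a region with coverage conditional on $\cS$, while changing it in as few directions as possible. Our second is to determine how many new measurements are needed to estimate $\beta$ with classical accuracy, conditionally on $\cS$. All data-dependent choices are taken to be measurable.

\section{Confidence regions following selection}\label{sec-regions}

\subsection{A region with no loss of level}

Sliding the classical region along all the directions of selection fully restores its level.

\begin{theorem}\label{thm-cone}
Let $\hb\sim N(\beta,\Sigma)$, let $C$ and $B$ be closed convex sets as in \S~\ref{sec-setup}, and let $\alpha=\Pr(\xi\notin B)$. For every $\beta$,
$$\Pr{}_\beta\big(\beta\in\hb-B-\Sigma\,\cN(\hb)\ \big|\ \cS\big)\ge1-\alpha .$$
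\end{theorem}

See Appendix~\ref{app-main} for the proof. Equality holds when $\Sigma=I$ and the sets $B$ and $C$ depend on disjoint sets of coordinates. For a one-sided linear test $\cN(\hb)$ is a half-line, but in general it can be a wide cone.

\subsection{One direction suffices}

For a vector $a$ and $\varepsilon\ge0$, define the tube
$$\cT_\varepsilon(a)=\{\hb-d\,\Sigma a-y:\ d\ge0,\ y\in B+\varepsilon\cE\}.$$
Our main result is that any single direction from the cone is enough.

\begin{theorem}\label{thm-ray}
Under the conditions of Theorem~\ref{thm-cone}, for every $\beta$,
\begin{equation}\label{eq-ray}
\Pr{}_\beta\big(\beta\in\cT_1(a)\text{ for every separating vector }a\ \big|\ \cS\big)\ge1-2\alpha .
\end{equation}
For every $\varepsilon>0$, the same holds with $\cT_\varepsilon$ in place of $\cT_1$ and $\alpha/\bar\Phi(\pi/(2\varepsilon))$ in place of $2\alpha$.
\end{theorem}

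See Appendix~\ref{app-main} for the proof. Some enlargement is necessary.

\begin{proposition}\label{prop-sharp}
There is no finite constant $A$ such that \eqref{eq-ray} holds for all convex $B$ and $C$ with $\cT_0$ in place of $\cT_1$ and $A\alpha$ in place of $2\alpha$. This is so even for $m=2$ and symmetric sets.
\end{proposition}

See Appendix~\ref{app-sharp} for the proof. Applying a linear functional to the tube gives the following form of Theorem~\ref{thm-ray}.

\begin{corollary}\label{cor-contrasts}
With conditional probability at least $1-2\alpha$,
$$\eta'\beta\ge\eta'\hb-h_B(\eta)-\sqrt{\eta'\Sigma\eta}$$
simultaneously for all $\eta$ such that $\eta'\Sigma a\le0$ for some separating vector $a$.
\end{corollary}

Thus, at the price of one standard error and a doubled error rate, classical simultaneous lower bounds survive selection on a half-space of contrasts. Two-sided bounds survive on a hyperplane. Two-sided bounds also hold for every $\eta$ such that the line $\hb+\R\,\Sigma\eta$ misses $C$, since this line can be separated from $C$. These are the contrasts for which the polyhedral lemma imposes no truncation. They may be searched freely after the data are seen.

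For a numerical illustration, take $m=50$ and 95\% confidence. The classical Bonferroni box has half-width $3.29$ standard errors. A valid tube is obtained by sliding a box of half-width $3.48+1=4.48$, whatever the convex aggregate test and its level.

\subsection{Unknown and data-dependent thresholds}

When $a$ is the gradient of the statistic, the tube does not involve the threshold. It is therefore valid under selection rules that cannot be written down.

\begin{corollary}\label{cor-unknown}
Let $S$ be a convex function on $\R^m$ and let $a$ be a subgradient of $S$ at $\hb$. Suppose that, given $\hb$, the group is selected with probability $p(S(\hb))$, where $p$ is any nondecreasing function for which selection has positive probability. Then $\cT_1(a)$ has coverage at least $1-2\alpha$ conditionally on selection.
\end{corollary}

\begin{proof}
Represent selection as $p(S(\hb))>U$, with $U$ uniform and independent of $\hb$. Given $U$, the acceptance region is convex, and differs from its closure by a null set. If it is nonempty, then $a$ is separating whenever the group is selected, and Theorem~\ref{thm-ray} applies. If it is empty, we use $\hb-B\subset\cT_1(a)$. In either case the probability of selection and noncoverage, given $U$, is at most $2\alpha$ times the probability of selection. Now average over $U$.
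\end{proof}

This covers monotone publication bias of unknown form. It also covers thresholds computed from the data of many independent groups, provided that increasing the statistic of a selected group cannot cause it to be dropped.

\subsection{The length of the tube}

If the threshold is known, the tube can be cut to a finite length. For a norm $\|\cdot\|$ on $\R^m$, put
\begin{equation}\label{eq-w}
w=E\|\xi\|,\qquad \sigma=\max_{y\in\cE}\|y\|.
\end{equation}
Here $w$ is the classical risk, and $\sigma$ is the largest standard error of a contrast of dual norm one. Hence $\sigma\le\sqrt{\pi/2}\,w$. For $\|y\|=\max_j|y_j|/SE_j$, where $SE_j^2=\Sigma_{jj}$, we have $\sigma=1$ and $w\le\sqrt{2\log(2m)}$.

\begin{proposition}\label{prop-length}
Let $a$ be a separating vector and let $\Delta=(a'\hb-h_C(a))/\|\Sigma a\|$. For every $\beta$ and $\tau\ge1$,
$$\Pr{}_\beta\Big(\|\hb-\beta\|>w+\frac\pi2\Big(\sigma\sqrt{2\tau}+\frac\tau\Delta\Big)\ \Big|\ \cS\Big)\le e^{1-\tau}.$$
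\end{proposition}

See Appendix~\ref{app-length} for the proof. For $C=\{S\le s\}$ and $a=\nabla S(\hb)$, we have $\Delta\ge(S(\hb)-s)/\|\Sigma a\|$. Intersecting this ball with the tube, and adding the two error probabilities, gives a bounded region. When the aggregate test is barely significant the region is long, but only along one axis.

\section{Estimation following selection}\label{sec-est}

\subsection{The error off the direction of selection}

Fix a norm, and let
$$N=\sup_{a}\ \min_{d\ge0}\|\hb-d\,\Sigma a-\beta\|,$$
where $a$ ranges over the separating vectors. Theorem~\ref{thm-ray}, applied to a ball of this norm, gives
\begin{equation}\label{eq-N}
\Pr{}_\beta(N>q+\sigma\mid\cS)\le2\Pr(\|\xi\|>q),\qquad q\ge0 .
\end{equation}
By Gaussian concentration, $\Pr(\|\xi\|>w+\sigma x)\le e^{-x^2/2}$. Since $\int_0^\infty\min(1,2e^{-x^2/2})\,dx<2$, it follows that
\begin{equation}\label{eq-EN}
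E_\beta(N\mid\cS)\le w+3\sigma .
\end{equation}
Some point on the observed half-line is therefore nearly as accurate as an unselected estimate. One new measurement is enough to locate such a point.

\subsection{Replicating one contrast}

Let $\hb^{\rm rep}\sim N(\beta,\Sigma)$ be independent of $\hb$. Choose a separating vector $a$, put $v=\Sigma a/\|\Sigma a\|$, and choose $\eta$ of dual norm one with $\eta'v=1$. The estimator
\begin{equation}\label{eq-est}
\check\beta=\hb+(\eta'\hb^{\rm rep}-\eta'\hb)\,v
\end{equation}
uses the replicate only through the scalar $\eta'\hb^{\rm rep}$.

\begin{theorem}\label{thm-rep}
In the normal model of \S~\ref{sec-setup}, with any convex acceptance region and any norm, the following hold.
\begin{enumerate}
\item[(i)] For every $\beta$, $\ E_\beta(\|\check\beta-\beta\|\mid\cS)\le2w+7\sigma\le11w$.
\item[(ii)] Every estimator $\tilde\beta$ based on $\hb$ and the whole of $\hb^{\rm rep}$ satisfies
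$$\sup_\beta E_\beta(\|\tilde\beta-\beta\|\mid\cS)\ge w/\sqrt2 .$$
\item[(iii)] Suppose that the aggregate test has level $t_1=\Pr_0(\cS)\le0.1$. Every estimator $\tilde\beta$ based on $\hb$ alone satisfies
$$\sup_\beta E_\beta(\|\tilde\beta-\beta\|\mid\cS)\ge k_m\,\sigma_0\,z_{1-t_1},$$
where $\sigma_0=\min\{\|y\|:y'\Sigma^{-1}y=1\}$ and $k_m>0$ depends only on $m$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app-rep} for the proof. The number of replicated contrasts needed for classical accuracy, up to a constant and uniformly in $t_1$, is thus exactly one. For the standardized maximum norm, the contrast is a single coordinate.

\begin{procedure}\label{proc}
Simultaneous level $1-\alpha$ intervals with one replicated coefficient.
\begin{enumerate}
\item Compute $u=\Sigma a$ for a separating vector $a$. For a quadratic test, take $u=\Sigma K\hb$.
\item Let $J$ maximize $|u_j|/SE_j$, and put $\rho_j=(|u_j|/SE_j)/(|u_J|/SE_J)\le1$.
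\item Obtain $\hb^{\rm rep}_J$, and set $\check\beta_j=\hb_j+(u_j/u_J)(\hb^{\rm rep}_J-\hb_J)$.
\item Let $q$ be one plus the $1-\alpha/4$ quantile of $\max_j|\xi_j|/SE_j$. Report
$$\check\beta_j\pm SE_j\{q+\rho_j(q+z_{1-\alpha/4})\},\qquad j=1,\dots,m .$$
\end{enumerate}
\end{procedure}

\begin{corollary}\label{cor-proc}
For every $\beta$, the intervals of Procedure~\ref{proc} have simultaneous coverage at least $1-\alpha$ conditionally on $\cS$. Rejecting $\beta_j=0$ when the $j$th interval excludes zero controls the conditional familywise error rate at level $\alpha$.
\end{corollary}

See Appendix~\ref{app-rep} for the proof.

\section{Discussion}\label{sec-disc}

The one-dimensional structure that Heller et al.\ (2019) found for Wald and linear tests has a counterpart for every convex aggregate test. In general the selection probability is not a function of a noncentrality parameter, and the direction of selection is random and dependent on the error. Convexity ensures that this dependence does little harm.

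The results concern the whole vector. We do not claim that they shorten the polyhedral interval for one prespecified coefficient. The constants have not been optimized, and at a moderate known threshold the intervals of Procedure~\ref{proc} with $\rho_j$ near one can be wider than intervals that use the threshold. We have assumed exact normality and known covariance.

Requiring at least one of several tests to reject is covered by Example~\ref{ex-many}. Requiring all of $k$ tests to reject, as in hierarchical testing, is not. We do not know whether $k$ directions suffice in that case.

\appendix

\section{Proof of Theorems \ref{thm-cone} and \ref{thm-ray}}\label{app-main}

\subsection{Reductions}

The change of variables $x\mapsto\Sigma^{-1/2}(x-\beta)$ reduces both theorems to the case $\beta=0$, $\Sigma=I$. Write $Z$ for $\hb$, $\gamma$ for its law, $|\cdot|$ for the Euclidean norm and $D$ for the closed unit ball.

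We may assume that $m\ge2$, by taking the products of $B$ and $C$ with $\R$. We may assume that $B$ is compact, by intersecting it with growing balls, since this only enlarges the failure events. We may also assume that $C$ has an interior point. Otherwise selection has probability one, and the classical region is already valid.

For $z\notin C$, define
\begin{align*}
T_-(z)&=\{b:\ a'b\le0\text{ for all }a\in\cN(z)\},\\
T_+(z)&=\{b:\ a'b\le0\text{ for some nonzero }a\in\cN(z)\}.
\end{align*}
By the bipolar theorem, $T_-(z)$ is the closed convex cone generated by $C-z$. By separation,
\begin{equation}\label{eq-Tplus}
T_+(z)=\{b:\ -b\notin\operatorname{int}T_-(z)\}.
\end{equation}
Put
\begin{equation}\label{eq-H}
H_\pm(z,y)=\max\{b'y-h_B(b):\ b\in T_\pm(z)\cap D\}\le\operatorname{dist}(y,B).
\end{equation}
If $Z-\cN(Z)$ misses $B$, strict separation shows that $H_-(Z,Z)>0$. If the half-line $\{Z-da:d\ge0\}$ misses $B+\varepsilon D$ for some separating $a$, strict separation gives a unit vector $b$ with $a'b\le0$ and $b'Z>h_B(b)+\varepsilon$. Then $H_+(Z,Z)>\varepsilon$.

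For $M\ge1$ and $G\sim N(0,1)$, let
$$c_M=\sup_{x\in\R}\frac{\Phi(x)-M\bar\Phi(x)}{E(G+x)_++M\,E(G+x)_-}>0,$$
where $t_\pm=\max(\pm t,0)$. We shall prove that
\begin{align}
\Pr(Z\notin C,\ H_-(Z,Z)>0)&\le\alpha\,\gamma(C^c),\label{eq-goal1}\\
\Pr(Z\notin C,\ H_+(Z,Z)>\pi c_M/2)&\le(1+M)\,\alpha\,\gamma(C^c).\label{eq-goal2}
\end{align}
Inequality \eqref{eq-goal1} gives Theorem~\ref{thm-cone}. To obtain Theorem~\ref{thm-ray} from \eqref{eq-goal2}, we bound $c_M$.

For $M=1$, the ratio is positive only when $x>0$. Using $2\Phi(x)-1\le2x\phi(0)$ and $e^{-t}\ge(1+\log2-t)/2$, its reciprocal satisfies
$$x+\frac{2\phi(x)}{2\Phi(x)-1}\ge x+\frac{e^{-x^2/2}}x\ge\frac{3x}4+\frac{1+\log2}{2x}\ge\sqrt{\frac{3(1+\log2)}2}>\frac\pi2 .$$
Thus $\pi c_1/2\le1$, which gives \eqref{eq-ray}. For general $\varepsilon$, put $x_0=\pi/(2\varepsilon)$ and $1+M=1/\bar\Phi(x_0)$. The numerator is then positive only for $x>x_0$, and the denominator is at least $x$. Hence $c_M\le1/x_0$, that is, $\pi c_M/2\le\varepsilon$.

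Call $C$ \emph{regular} if it is compact and has a smooth boundary with positive principal curvatures. It suffices to prove \eqref{eq-goal1} and \eqref{eq-goal2} for regular $C$. Indeed, by smooth approximation of convex bodies (Schneider, 2014, \S~3.4), there are regular $C_k\subset C$ such that each interior point of $C$ lies in $C_k$ for all large $k$. Then $\gamma(C_k^c)\to\gamma(C^c)$. Shrinking $C$ enlarges $\cN$, $T_+$ and $H_+$, so \eqref{eq-goal2} passes to the limit. If $H_-(z,z)>0$, continuity of $h_B$ gives an interior point $c$ of $C$ with $(c-z)'z>h_B(c-z)$. So $H_-(z,z)>0$ also for $C_k$ when $k$ is large, and \eqref{eq-goal1} passes to the limit by Fatou's lemma.

\subsection{A decomposition into tangent lines}

Call a function $\psi$ on $D$ an \emph{objective} if it is continuous and strictly concave, is smooth with negative definite Hessian in the open ball, and has radial derivative tending to $-\infty$ at the unit sphere. Its maximizers over any closed union of rays from the origin lie in the open ball.

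\begin{lemma}\label{lem}
Let $C$ be regular and let $\psi$ be an objective. For $z\notin C$, let $b_\pm(z)$ maximize $\psi$ over $T_\pm(z)\cap D$, and let $\psi_\pm(z)$ be the maximum. Suppose that $b_+(z)$ is unique for almost every $z$. Then, for every bounded Borel function $\chi\ge0$ and every $M\ge1$,
\begin{gather}
\int_{C^c}\chi(\psi_-)\,b_-'z\,d\gamma\le0,\label{eq-lem1}\\
\int_{C^c}\chi(\psi_+)\,(b_+'z-c_M)\,d\gamma+M\int_{C^c}\chi(\psi_-)\,(b_-'z-c_M)\,d\gamma\le0 .\label{eq-lem2}
\end{gather}
\end{lemma}

\begin{proof}
Since $C$ is compact, $T_-(z)=\{t(c-z):t\ge0,\ c\in C\}$. This set is convex, so $b_-(z)$ is unique. Let $b_0$ be the maximizer of $\psi$ over $D$.

\medskip\noindent\emph{Step 1: the constant pieces.}
Points with $b_\pm=0$ make nonpositive contributions. Suppose that $b_0\ne0$, and consider a line parallel to $b_0$. The lines tangent to $C$ fill a null set and can be ignored. If the line misses $C$, then $b_+=b_0$ on all of it and $b_-=b_0$ nowhere on it. If it meets the interior of $C$, then both equalities hold exactly on the half-line outside $C$ along which $b_0'z\to-\infty$. A standard normal variable truncated from above has nonpositive mean, and $\psi_\pm=\psi(b_0)$ on these sets. Hence they too make nonpositive contributions.

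\medskip\noindent\emph{Step 2: the tangent lines.}
For $x\in\partial C$, let $n(x)$ be the outer unit normal, and let $b(x)$ maximize $\psi$ over $n(x)^\perp\cap D$. Then
\begin{equation}\label{eq-kkt}
n(x)'b(x)=0,\qquad\nabla\psi(b(x))=\lambda(x)\,n(x)
\end{equation}
for a scalar $\lambda(x)$. Both $b$ and $\lambda$ are smooth, by the implicit function theorem. Let $\Gamma$ be the open subset of $\partial C$ on which $\lambda>0$ and $b\ne0$. For $x\in\Gamma$, concavity shows that $b(x)$ maximizes $\psi$ over the half-space $\{b:n(x)'b\le0\}$. Also $b(x)\ne b_0$. Define
$$F(x,r)=x+r\,b(x),\qquad x\in\Gamma,\ r\in\R .$$
The line $F(x,\cdot)$ lies in the tangent hyperplane at $x$, and meets $C$ only at $x$. So for $r\ne0$ and $z=F(x,r)$, we have $n(x)\in\cN(z)$ and $b(x)\in T_+(z)$.

Suppose that $r<0$. Then $b(x)\in T_-(z)\subset\{b:n(x)'b\le0\}$, so $b_-(z)=b(x)$.

Conversely, let $z\notin C$ and $b=b_-(z)\notin\{0,b_0\}$. Write $\nabla\psi(b)=\lambda n$ with $\lambda>0$ and $|n|=1$. Optimality over the cone $T_-(z)$ gives $n\in\cN(z)$ and $n'b=0$. As $b\in T_-(z)$, some point $x=z-rb$ with $r<0$ belongs to $C$. Since $n'x=n'z\ge h_C(n)$, this point lies on $\partial C$ and has normal $n$. Thus $x\in\Gamma$, $b=b(x)$ and $z=F(x,r)$.

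Next let $b=b_+(z)\notin\{0,b_0\}$. Choose a unit vector $n\in\cN(z)$ with $n'b\le0$. The half-space $\{p:n'p\le0\}$ is contained in $T_+(z)$, so $b$ is optimal in it. Since $b\ne b_0$, we get $n'b=0$ and $\nabla\psi(b)=\lambda n$ with $\lambda>0$. Moreover $b$ is not interior to $T_+(z)$, so $-b\in T_-(z)$ by \eqref{eq-Tplus}. As before, $z=F(x,r)$ with $x\in\Gamma$ and $b=b(x)$, but now $r>0$.

For $x\in\Gamma$, let $I(x)$ be the set of $r>0$ for which $b(x)$ is optimal over $T_+(F(x,r))$. This set is empty or an interval with left endpoint $0$. To see this, let $0<r_1<r_2$ and $z_i=F(x,r_i)$. Since $-b(x)\in T_-(z_1)$, for every $c\in C$ we have
$$c-z_2=(c-z_1)-(r_2-r_1)\,b(x)\in T_-(z_1).$$
Hence $T_-(z_2)\subset T_-(z_1)$, and so $T_+(z_1)\subset T_+(z_2)$. Optimality at $z_2$ therefore implies optimality at $z_1$.

Finally, $z$ and $b(x)$ determine $x$, which is the only point of $C$ on the line $z+\R\,b(x)$. We conclude that $F$ maps $\{r<0\}$ bijectively onto $\{b_-\notin\{0,b_0\}\}$. Apart from a null set of values $z$, it also maps $\{r\in I(x)\}$ bijectively onto $\{b_+\notin\{0,b_0\}\}$.

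\medskip\noindent\emph{Step 3: the Jacobian.}
Fix $x\in\Gamma$ and omit it from the notation. Let $L$ be the derivative of the normal map, a symmetric positive definite operator on $n^\perp$. Let $Q=-\nabla^2\psi(b)$, and let $P$ be the inverse of the compression of $Q$ to $n^\perp$. Put
$$V=\{v\in n^\perp:\ b'Lv=0\},\qquad\text{so that}\qquad n^\perp=\R b\oplus V .$$
Differentiating \eqref{eq-kkt} in a direction $v\in n^\perp$ gives
$$n'\partial_vb=-b'Lv,\qquad-Q\,\partial_vb=\lambda Lv+(\partial_v\lambda)\,n .$$
For $v\in V$ it follows that $\partial_vb=-\lambda PLv$. Thus $\partial_rF=b$, and $\partial_vF=v-r\lambda PLv\in n^\perp$ for $v\in V$. The remaining derivative, $\partial_bF$, has normal component $-r\,b'Lb$.

Let $\Pi$ be the projection of $n^\perp$ onto $V$ along $b$, and let $A=\lambda\Pi PL$, acting on $V$. Since $u'LAv=\lambda u'LPLv$ for $u,v\in V$, the operator $A$ is self-adjoint and positive for the inner product $u'Lv$. Denote its eigenvalues by $\kappa_1,\dots,\kappa_{m-2}>0$. The derivatives above give
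\begin{equation}\label{eq-jac}
|\det DF(x,r)|=k(x)\,|r|\,|J(r)|,\qquad J(r)=\prod_{i=1}^{m-2}(1-r\kappa_i),
\end{equation}
where $k(x)>0$ does not depend on $r$. When $m=2$, $J=1$.

\medskip\noindent\emph{Step 4: $J$ is nonnegative and nonincreasing on $(-\infty,0]\cup I(x)$.}
It suffices to show that $r\kappa_i\le1$ for $r\in I(x)$. Put $z=x+rb$. Take $v\in V$, $p\in n^\perp$, and numbers $\mu>v'Lv/(2r)$ and $\nu>\mu+p'Lv$. Define
$$a_\delta=n+\delta Lv+\delta^2\mu\,b/|b|^2,\qquad b_\delta=b+\delta p-\delta^2\nu\,n .$$
The support function of a regular body satisfies
$$h_C(n+u)=(n+u)'x+\tfrac12u'L^{-1}u+O(|u|^3),\qquad u\in n^\perp .$$
Therefore
\begin{align*}
a_\delta'z-h_C(a_\delta)&=\delta^2(r\mu-\tfrac12v'Lv)+O(\delta^3),\\
a_\delta'b_\delta&=\delta^2(\mu+p'Lv-\nu)+O(\delta^3).
\end{align*}
For small $\delta$, these show that $a_\delta\in\cN(z)$ and $b_\delta\in T_+(z)$. By optimality of $b$,
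$$0\ge\psi(b_\delta)-\psi(b)=-\delta^2(\lambda\nu+\tfrac12p'Qp)+O(\delta^3).$$
Hence $\lambda\nu+p'Qp/2\ge0$. Letting $\nu$ and $\mu$ decrease to their lower bounds yields
$$\frac{\lambda\,v'Lv}{2r}+\lambda\,p'Lv+\frac12p'Qp\ge0 .$$
With $p=-\lambda PLv$, this becomes $v'Lv\ge r\lambda\,v'LPLv=r\,v'LAv$, as required.

\medskip\noindent\emph{Step 5: integration along the lines.}
By Step 2 and the area formula, the remaining parts of the integrals can be computed in the coordinates $(x,r)$. Fix $x$, and use the variable
$$t=b'F(x,r)/|b|=t_0+r|b|,\qquad t_0=b'x/|b| .$$
Along the line, the Gaussian density is proportional to $\phi(t)$, the factor $\chi$ has the constant value $\chi(\psi(b))$, and $b'z=|b|t$. Let $\tilde J(t)$ equal $J(r)$ for $r\in(-\infty,0]\cup I(x)$, and zero otherwise. By Step 4, $\tilde J$ is nonnegative and nonincreasing.

By \eqref{eq-jac}, the contribution of the line to \eqref{eq-lem1} is a nonnegative multiple of $E[G\,(G-t_0)_-\tilde J(G)]$. This is nonpositive, because $(t-t_0)_-\tilde J(t)$ is nonincreasing.

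Its contribution to \eqref{eq-lem2} is a nonnegative multiple of
$$E\big[(|b|G-c_M)\,\omega(G)\,\tilde J(G)\big],\qquad\omega(t)=(t-t_0)_++M(t-t_0)_- .$$
Gaussian integration by parts gives $E[G\omega(G)]=\Phi(-t_0)-M\bar\Phi(-t_0)$. So the density proportional to $\omega\phi$ has mean at most $c_M$. Multiplying it by the nonincreasing function $\tilde J$ cannot increase the mean. Since $|b|\le1$ and $c_M>0$, this contribution is also nonpositive.
\end{proof}

\subsection{Interpolation}

Let $C$ be regular. We first replace $h_B$ in the maximum in \eqref{eq-H} by a function $g$, obtained by mollifying $h_B$ and subtracting a small positive multiple of $\sqrt{1-|b|^2}$. Such functions approximate $h_B$ uniformly on $D$, and $\psi(b)=b'y-g(b)$ is an objective for every $y$.

The functions $H_\pm(z,y)$ are convex and 1-Lipschitz in $y$. Wherever they are differentiable in $y$, the maximizer $b_\pm(z,y)$ is unique and equals the gradient. By Fubini's theorem, for almost every $y$ this holds for almost every $z$.

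Let $\xi\sim\gamma$ be independent of $Z$. For $0\le\theta\le\pi/2$, put
\begin{equation}\label{eq-rot}
Y_\theta=\xi\cos\theta+Z\sin\theta,\qquad\dot Y_\theta=Z\cos\theta-\xi\sin\theta .
\end{equation}
These are independent standard normal vectors, and $Z=Y_\theta\sin\theta+\dot Y_\theta\cos\theta$. Let $f\ge0$ be bounded and nondecreasing, with a bounded continuous derivative. Define
$$\Psi(\theta)=E\Big[1\{Z\notin C\}\Big(f\big(H_+(Z,Y_\theta)-c_M\theta\big)+Mf\big(H_-(Z,Y_\theta)-c_M\theta\big)\Big)\Big].$$
The integrand is Lipschitz in $\theta$ with an integrable constant, and $(Z,Y_\theta)$ has a density for $\theta<\pi/2$. Hence $\Psi$ is absolutely continuous, and for almost every $\theta$,
$$\Psi'(\theta)=E\Big[1\{Z\notin C\}\Big(\chi(H_+)(b_+'\dot Y_\theta-c_M)+M\chi(H_-)(b_-'\dot Y_\theta-c_M)\Big)\Big].$$
Here $\chi=f'(\cdot-c_M\theta)$, and $H_\pm$ and $b_\pm$ are evaluated at $(Z,Y_\theta)$.

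Condition on $Y_\theta=y$. The event $Z\notin C$ says that the standard normal vector $\dot Y_\theta$ lies outside the regular set $(C-y\sin\theta)/\cos\theta$. The cones $T_\pm$ of this set at $\dot Y_\theta$ are those of $C$ at $Z$. The objective $b'y-g(b)$ is now fixed. So \eqref{eq-lem2} applies, and gives $\Psi'(\theta)\le0$.

Thus $\Psi(\pi/2)\le\Psi(0)$. By uniform approximation, this inequality also holds with $g=h_B$. Using the bound in \eqref{eq-H} and the independence of $Z$ and $\xi$, we obtain
$$E\big[1\{Z\notin C\}\,f(H_+(Z,Z)-\pi c_M/2)\big]\le(1+M)\,\gamma(C^c)\,Ef(\operatorname{dist}(\xi,B)).$$
Letting $f$ increase to the indicator of $(0,\infty)$ proves \eqref{eq-goal2}.

The same argument, with \eqref{eq-lem1} in place of \eqref{eq-lem2}, shows that $E[1\{Z\notin C\}f(H_-(Z,Y_\theta))]$ is nonincreasing in $\theta$. Its value at zero is at most $\gamma(C^c)\,Ef(\operatorname{dist}(\xi,B))$. This proves \eqref{eq-goal1}. \qed

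\section{Proof of Proposition \ref{prop-sharp}}\label{app-sharp}

Let $m=2$, $\Sigma=I$ and $\beta=0$. For large $s$, take
$$C=\{z:|z_1|+|z_2|/s\le s\},\qquad B=\{z:|z_2|+|z_1|/s\le s\}.$$
Then
$$\Pr(\cS)=\alpha\le4\bar\Phi\big(s/\sqrt{1+s^{-2}}\big)=O(s^{-1}e^{-s^2/2}).$$
For $|u|\le1/s$, the vectors $a=(1,u)'$ and $b=(-u,1)'$ are orthogonal, with $h_C(a)\le s$ and $h_B(b)\le s$. Let $z$ be a positive multiple of $a+b$ with $|z|>\sqrt2\,s$. Then $a'z=b'z>s$. So $z\notin C$, the vector $a$ is separating, and $z-da\notin B$ for every $d$.

As $u$ varies, these points fill a set of Gaussian measure $\pi^{-1}\arctan(1/s)\,e^{-s^2}$. Its ratio to $\alpha\Pr(\cS)$ is at least a constant times $s$. \qed

\section{Proof of Proposition \ref{prop-length}}\label{app-length}

Standardize as in Appendix~\ref{app-main}, transforming the norm accordingly, and use \eqref{eq-rot}. Let $b$ be the gradient of the norm at $Y_\theta$, which exists almost surely, and put $V_\theta=b'\dot Y_\theta$. Then
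$$\|Z\|-\|\xi\|=\int_0^{\pi/2}V_\theta\,d\theta,\qquad|b|\le\sigma,\qquad a'b\le\|a\| .$$
The last inequality shows that $Z-\kappa b\notin C$ for $0\le\kappa<\Delta$.

Fix $\theta<\pi/2$. Condition on $Y_\theta$, on the component of $\dot Y_\theta$ orthogonal to $b$, and on the interval of selected values that contains $t=V_\theta/|b|$. Let $t_*\ge-\infty$ be the left endpoint of this interval. Then $t$ is a truncated standard normal variable, so $\bar\Phi(t)/\bar\Phi(t_*)$ is stochastically at least uniform. For $0\le\kappa\le\Delta$ we have $t-\kappa|b|\ge t_*$, and hence
$$\frac{\bar\Phi(t)}{\bar\Phi(t_*)}\le\frac{\bar\Phi(t)}{\bar\Phi(t-\kappa|b|)}\le\exp(-\kappa V_\theta+\kappa^2\sigma^2/2).$$
Put $\Lambda(v)=\sup_{0\le\kappa\le\Delta}(\kappa v-\kappa^2\sigma^2/2)$. We have shown that, given $\cS$, $\Lambda(V_\theta)$ is stochastically at most a standard exponential variable.

The function $\Lambda$ is convex and depends only on $Z$. The variable $\bar V=(2/\pi)(\|Z\|-w)$ is the average of $V_\theta$ over $\theta$ and $\xi$. By the inequalities of Markov and Jensen,
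$$\Pr(\Lambda(\bar V)>\tau\mid\cS)\le E[(\Lambda(\bar V)-\tau+1)_+\mid\cS]\le e^{1-\tau}.$$
If $\Lambda(\bar V)\le\tau$ and $\Delta>0$, the choice $\kappa=\min(\Delta,\sqrt{2\tau}/\sigma)$ gives $\bar V\le\sigma\sqrt{2\tau}+\tau/\Delta$. If $\Delta=0$, the asserted radius is infinite. \qed

\section{Proof of Theorem \ref{thm-rep} and Corollary \ref{cor-proc}}\label{app-rep}

\emph{Part (i).} Write $\hb-\beta=y+dv$ with $\|y\|\le N$, and let $\zeta=\eta'(\hb^{\rm rep}-\beta)$. Since $\eta'v=1$, the unknown $d$ cancels in \eqref{eq-est}:
\begin{equation}\label{eq-err}
\check\beta-\beta=y+(\zeta-\eta'y)\,v .
\end{equation}
Thus $\|\check\beta-\beta\|\le2N+|\zeta|$. Given $\hb$, the variable $\zeta$ is centered normal with standard deviation at most $\sigma$. The claim follows from \eqref{eq-EN} and $\sigma\le\sqrt{\pi/2}\,w$.

\medskip\noindent\emph{Corollary \ref{cor-proc}.} For the standardized maximum norm we may take $\eta=\operatorname{sign}(u_J)\,e_J/SE_J$, where $e_J$ is the $J$th unit vector. Then \eqref{eq-est} is the estimator of Procedure~\ref{proc}, $|v_j|=\rho_jSE_j$, and $\zeta$ is standard normal given $\hb$. By \eqref{eq-N}, $N\le q$ with conditional probability at least $1-\alpha/2$. Also $|\zeta|\le z_{1-\alpha/4}$ with conditional probability $1-\alpha/2$. When both hold, \eqref{eq-err} shows that all the intervals cover.

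\medskip\noindent\emph{Part (ii).} Use the bounded loss $\min(\|\cdot\|,A)$. Without selection, the average of $\hb$ and $\hb^{\rm rep}$ is sufficient and has covariance $\Sigma/2$. By Anderson's lemma, the Bayes risks under increasingly diffuse normal priors tend to $E\min(\|\xi\|/\sqrt2,A)$. As the loss is bounded, compactly supported priors approach this value too.

The complement of $C$ contains a half-space. Translate such a prior far into it. The unconditional Bayes risk does not change, while $\Pr_\beta(\cS)\to1$ uniformly on the support. The conditional Bayes risk therefore converges to the unconditional one. Finally let $A\to\infty$.

\medskip\noindent\emph{Part (iii).} Transform to $\Sigma=I$. Since $t_1<1/2$, the origin is interior to $C$. Let $Re$, with $|e|=1$, be a nearest boundary point. Then
$$\{x:e'x>R\}\subset C^c\subset\{x:|x|>R\},$$
and so $R\ge z_{1-t_1}\ge1$. For $u\in[3R/4,7R/8]$, put $p(u)=\Pr_{ue}(\cS)$ and $d=R-u$. We claim that
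\begin{equation}\label{eq-p}
\bar\Phi(d)\le p(u)\le\max\{2^m,1/\bar\Phi(2)\}\,\bar\Phi(d).
\end{equation}
The lower bound is clear. So is the upper bound when $R\le8$, since then $d\le2$.

Suppose that $R>8$. Let $W\sim\chi^2_{m-1}$ be the squared length of the component of $\hb$ orthogonal to $e$. Selection implies $|e'\hb|\ge R-W/R$. The normal hazard rate is at most $d+1$ on $(-\infty,d]$, and $(d+1)/R\le3/8$. Hence
$$p(u)\le2E\,\bar\Phi(d-W/R)\le2\bar\Phi(d)\,Ee^{3W/8}=2^m\bar\Phi(d).$$
This proves \eqref{eq-p}. Consequently $p(u)$ equals $R^{-1}e^{-(R-u)^2/2}$ up to factors bounded above and below in terms of $m$ alone.

Take $u_1=3R/4$ and $u_2=7R/8$. The Hellinger affinity between the conditional laws at $u_1e$ and $u_2e$ is
$$\mathcal A=e^{-(u_1-u_2)^2/8}\,\frac{p((u_1+u_2)/2)}{\sqrt{p(u_1)\,p(u_2)}} .$$
The exponential factors cancel, so $\mathcal A$ is bounded below in terms of $m$ alone. By Le Cam's two-point inequality, the sum of the two conditional risks is at least
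$$\|(u_2-u_1)e\|\,\mathcal A^2/2\ge\sigma_0R\,\mathcal A^2/16 .$$
Since $R\ge z_{1-t_1}$, the claim follows. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann. Statist.} 41.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Ann. Math. Statist.} 26.

Bowden, J. and Dudbridge, F. (2009). Unbiased estimation of odds ratios: combining genomewide association scans with replication studies. \emph{Genet. Epidemiol.} 33.

Cohen, A. and Sackrowitz, H. B. (1989). Two stage conditionally unbiased estimators of the selected mean. \emph{Statist. Probab. Lett.} 8.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

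Green, A. and Taylor, J. (2025). Inference for location and height of peaks of a standardized field after selection. arXiv:2512.04059.

Heller, R., Meir, A. and Chatterjee, N. (2019). Post-selection estimation and testing following aggregated association tests. \emph{J. R. Statist. Soc. B} 81; arXiv:1711.00497.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{J. Amer. Statist. Assoc.} 116.

Klartag, B. (2017). Needle decompositions in Riemannian geometry. \emph{Mem. Amer. Math. Soc.} 249.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44.

McGough, O., Witten, D. and Kessler, D. (2026). Conditional inference for F-screening in linear regression. arXiv:2505.23113.

Muirhead, S. (2023). A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309.

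Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

Olshen, R. A. (1973). The conditional level of the F-test. \emph{J. Amer. Statist. Assoc.} 68.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer.

Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.

van den Berg, J. and Kesten, H. (1985). Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} 22.

Wu, M. C., Lee, S., Cai, T., Li, Y., Boehnke, M. and Lin, X. (2011). Rare-variant association testing for sequencing data with the sequence kernel association test. \emph{Amer. J. Hum. Genet.} 89.
\par}

\end{document}
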